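# How Many Instruments Is an Unobserved Shock Worth? Order Conditions for Random Coefficients in Algebraic Structural Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider structural models in which $q$ outcomes depend on $l$ instruments, on $d$ random parameters with an unknown compactly supported distribution, and on an independent vector of $m$ unobserved shocks with known density $g$. We ask whether the shocks can take the place of instruments. If the structural function is piecewise algebraic, identification requires $d\le q+l+\tau(g)$, where the integer $\tau(g)$ is determined by the linear differential equations that $g$ satisfies. When $l\ge m$, some such model attains the bound, whatever $g$ is. Normal shocks have $\tau=0$, elliptical shocks have $\tau\le1$, and independent logistic shocks have $\tau=m$. For a class of analytic models with one outcome, in which large shocks enter with a common scale, a logistic or Gumbel shock yields the same identified set whether or not it is observed. Finally, in a two-parameter market model with a logistic shock and no instrument, the minimax mean integrated squared error over Sobolev balls of integer order $s\ge2$ has exact order $(\log n)^{-s}$. It is $O((\log n)^{-2s})$ if the shock is observed.

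**Keywords:** Random Coefficients, Order Condition, Nuisance Variables, Holonomic Functions, Minimax Rates.

## 1 Introduction

**Motivation.** Hoderlein, Nesheim and Simoni (2012), henceforth HNS, study models whose solution is a known function

$$C=\varphi(Z,\theta,\varepsilon) \tag{1.1}$$

of instruments $Z$, random parameters $\theta$, and a nuisance variable $\varepsilon$ with a specified density. The goal is to recover the distribution of $\theta$ from that of $(C,Z)$. In their Remark 5, HNS conjecture that this generally requires the dimension of $(C,Z)$ to be large relative to that of $\theta$. The nuisance variable does not appear in this count.

Yet $\varepsilon$ resembles an instrument. It moves the outcome, it interacts with $\theta$, and its distribution is known. Only its realization is missing. How many instruments is it worth?

As an illustration, let consumption have a kink at an unobserved level of resources:

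$$C=\theta_1+\theta_2Z+\theta_3(Z-\varepsilon)_+ . \tag{1.2}$$

There are three random parameters and two observables. We show that, when $Z$ has a positive density on $\mathbb R$, the distribution of $\theta$ is identified if $\varepsilon$ is logistic, Gumbel or lognormal. It is not identified if $\varepsilon$ is normal, gamma, Student, or a finite mixture of these. For a Weibull shock it is identified exactly when the shape parameter is irrational.

Behind these facts is an integer $\tau(g)$ attached to the joint density $g$ of the shocks. Suppose there are at least as many instruments as shocks. Our main result is that the largest number of random parameters that a piecewise algebraic model can identify is

$$\dim C+\dim Z+\tau(g).$$

The density $g$ is arbitrary, and $\varphi$ need not be monotone or continuous.

**Contributions relative to the Literature.** Failures of identification for want of observables are known in particular models. Examples are normal location-scale mixtures (Teicher, 1960), instrumental regression with conditionally normal regressors (Newey and Powell, 2003), and linear systems with random coefficients (Hoderlein, Holzmann and Meister, 2017; Masten, 2018). No order condition can hold for all structural functions, because algebraically independent transformations of one observed regressor identify any number of coefficients (Gaillac and Gautier, 2021). We exclude that channel by taking $\varphi$ algebraic, so that any gain comes from the shock. Our attainment proof adapts the moment argument of this literature to unobserved regressors.

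The closest general result we know of is due to Le, Bariletto, Rinaldo and Ho (2026). They show that a differential equation in the parameter, satisfied by a mixture kernel, obstructs identification. They obtain such an equation by counting when the score of the kernel is a polynomial in a few statistics. Our obstruction is of the same kind. However, our kernel is an integral against an arbitrary density, and it need not have a score or even be absolutely continuous. We determine how the count depends on that density and prove that the resulting bound cannot be improved when $l\ge m$.

The tools for the upper bound come from the algebra of differential operators. The dimension count and the use of complex powers go back to Bernstein (1972). Elimination under an integral is Zeilberger's (1990) method, and the monomial test function in our proof is a device of Wegschaider (1997). Oaku (2013) treats holonomic integrands over semialgebraic domains. Chyzak, Kauers and Salvy (2009) extend elimination beyond the holonomic case, and $\tau$ is a version for densities of the dimension they use. Our contribution is to show that this number measures identifying power.

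**Structure of the Paper.** Section 2 sets out the model and defines $\tau$. Section 3 contains the identification results, Section 4 gives the minimax rate in an example, and Section 5 concludes. Proofs are in the Appendix.

## 2 The general structural model

### 2.1 Basic definitions and assumptions

Let $C\in\mathbb R^q$ with $q\ge1$, $Z\in\mathbb R^l$ and $\varepsilon\in\mathbb R^m$. Let $\Theta\subset\mathbb R^d$ be open and connected. HNS also include covariates $W$ that may be correlated with $\theta$. Our analysis applies conditionally on each value of $W$, which we suppress.

**Assumption 1.** *Equation (1.1) holds for a known Borel map $\varphi:\mathbb R^l\times\Theta\times\mathbb R^m\to\mathbb R^q$. The vectors $Z$, $\theta$ and $\varepsilon$ are independent. The law of $\theta$ has compact support in $\Theta$, and $\varepsilon$ has a known Lebesgue density $g$. If $l\ge1$, then $Z$ has a Lebesgue density that is positive on some open set.*

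Locations, scales and mixture weights of the shocks may depend on $(Z,\theta)$, since such dependence can be written into $\varphi$.

For a finite signed measure $\nu$ with compact support in $\Theta$, define

$$(T\nu)(E;z)=\iint 1\{\varphi(z,\theta,\varepsilon)\in E\}\,g(\varepsilon)\,d\varepsilon\,d\nu(\theta).$$

This is the operator of HNS, written for measures. Let $\mathcal N(T)$ be the set of $\nu$ with $(T\nu)(\cdot\,;Z)=0$ almost surely. Two laws of $\theta$ are observationally equivalent exactly when their difference lies in $\mathcal N(T)$. We call the model *identified* if $\mathcal N(T)=\{0\}$.

Let $\mathcal O$ be the ring of complex-valued real-analytic functions on $\Theta$. We write $\mathcal O[z,\varepsilon]$ for the polynomials in $(z,\varepsilon)$ with coefficients in $\mathcal O$.

**Assumption 2.** *There are nonzero $Q_0\in\mathcal O[z,\varepsilon]$ and nonzero $\Psi_1,\dots,\Psi_q\in\mathcal O[c,z,\varepsilon]$ such that, on $\{Q_0\ne0\}$, each component $\varphi_k$ is $C^\infty$ and satisfies $\Psi_k(\varphi_k,z,\theta,\varepsilon)=0$.*

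We call such models *piecewise algebraic*. Every semialgebraic map qualifies (Bochnak, Coste and Roy, 1998). This covers unique solutions of polynomial optimization problems with polynomial constraints, as well as censoring, kinks and discrete choices. The dependence on $\theta$ need only be analytic, so the CARA consumption function in Example 2 of HNS is also covered.

For $S\subset\{1,\dots,m\}$, let $\mathcal D_S$ be the ring of linear differential operators $\sum_\beta p_\beta(\varepsilon)\partial^\beta$ that differentiate only in the coordinates in $S$. The coefficients $p_\beta$ are real polynomials in all $m$ coordinates.

**Definition 1.** *The density $g$ is $S$-free if $Pg\ne0$, in the sense of distributions, for every nonzero $P\in\mathcal D_S$. We write $\tau(g)$ for the largest size of a set $S$ such that $g$ is $S$-free.*

Every density is $\emptyset$-free, so $0\le\tau(g)\le m$. For a scalar shock, $\tau(g)=0$ means that $g$ solves a linear differential equation with polynomial coefficients. Such a density is called holonomic.

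**Proposition 1.**

*(i) The normal, uniform, Laplace, gamma, beta and Student densities, the Weibull densities with rational shape, and all finite mixtures of these have $\tau=0$.*

*(ii) The logistic, Gumbel and lognormal densities, and the Weibull densities with irrational shape, have $\tau=1$.*

*(iii) If the components of $\varepsilon$ are independent with densities $g_i$, then $\tau(g)=\sum_i\tau(g_i)$.*

*(iv) In any dimension, a normal density has $\tau=0$ and an elliptical density has $\tau\le1$.*

### 2.2 Examples

**Example 1 (Unobserved kink).** Model (1.2) has $q=l=m=1$ and $d=3$. One may read $Z$ as cash on hand and $\varepsilon$ as the level at which a liquidity constraint stops binding.

**Example 2 (Market equilibrium).** In a cross-section of markets, inverse demand is $\theta_2/C$ with $\theta_2>0$, and inverse supply is $C+\theta_1-\varepsilon$. Only the quantity $C>0$ is recorded. It solves

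$$\varepsilon=\kappa(C,\theta),\qquad \kappa(c,\theta)=c+\theta_1-\theta_2/c. \tag{2.1}$$

Here $q=m=1$, $l=0$ and $d=2$.

Both examples satisfy Assumption 2, and both have one more parameter than observables.

## 3 Identification of the distribution of parameters

### 3.1 The order condition

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$d>q+l+\tau(g).$$

*Then there is a nonzero linear differential operator $\mathcal L$ on $\Theta$, with real-valued analytic coefficients, such that $\mathcal Lu\in\mathcal N(T)$ for every real $u\in C_c^\infty(\Theta)$.*

The proof compares two growth rates. The function $e^{it'\varphi}g$ has of the order of $N^{d+m}$ derivatives in $(\theta,\varepsilon)$ up to order $N$. They can all be described by $O(N^{q+l+m+\tau(g)})$ coefficients that depend on $\theta$ alone. A linear relation among them follows, and we show that it can be integrated over $\varepsilon$ despite the singularities of $\varphi$ and $g$.

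The resulting failure is local, so smoothness or a small support does not repair it.

**Corollary 1.** *Under the conditions of Theorem 1, let $\theta$ have a density $f$ that is bounded away from zero on an open ball $B\subset\Theta$. For almost every $\theta^*\in B$, there is an observationally equivalent density $\tilde f$ with $\tilde f-f\in C_c^\infty(B)$ that gives a different value of $P(\theta\le\theta^*)$.*

When $\tau(g)=0$, Theorem 1 proves the conjecture of HNS for piecewise algebraic models, in the form $d\le q+l$. This includes any number of normal shocks, and the finite normal mixtures that HNS propose as a flexible specification.

### 3.2 Attainment of the bound

Suppose $l\ge m$. After an affine change of variables, the density of $Z$ is positive on $(-1,1)^l$. Choose $S$ with $|S|=\tau(g)$ such that $g$ is $S$-free, and put $\xi_i=\varepsilon_i/(1+|\varepsilon_i|)$. Consider the model

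$$C_1=a_0+a'Z+1\{\xi_1\le Z_1,\dots,\xi_m\le Z_m\}\sum_{i\in S}b_i(Z_i-\xi_i),\qquad (C_2,\dots,C_q)=\eta. \tag{3.1}$$

It is semialgebraic, and its parameter $\theta=(a_0,a,b,\eta)$ has dimension $q+l+\tau(g)$.

**Theorem 2.** *Let $l\ge m$. For every density $g$ and every law of $Z$ allowed by Assumption 1, model (3.1) is identified. Hence the largest $d$ for which some model satisfying Assumptions 1 and 2 is identified equals*

$$q+l+\tau(g).$$

In this sense the shocks are worth exactly $\tau(g)$ instruments. Ten independent logistic shocks are worth ten. Ten normal shocks multiplied by a common independent volatility are worth at most one, whatever the law of the volatility.

**Example 1 (Continued).** For the kink model the order condition is also sufficient.

**Proposition 2.** *In model (1.2), let Assumption 1 hold, let $Z$ have a positive density on $\mathbb R$, and let $\varepsilon$ have all moments. The model is identified if and only if $g$ is not holonomic.*

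### 3.3 Shocks that are as good as observed

Theorem 2 concerns the best model for a given shock. We now describe the whole identified set for a class of models that need neither instruments nor Assumption 2. Let $q=m=1$ and let $G$ be the distribution function of $\varepsilon$. If $\varepsilon$ were recorded, $T$ would be replaced by

$$(T^\circ\nu)(E;z,\varepsilon)=\nu\{\theta:\varphi(z,\theta,\varepsilon)\in E\}.$$

**Assumption 3.** *$G$ is real-analytic on $\mathbb R$. For large $x$, $1-G(x)=\sum_{j\ge1}a_je^{-\lambda_jx}$, where the series converges absolutely, $a_j\ne0$, and $0<\lambda_1<\lambda_2<\cdots$.*

The logistic law $G(x)=1/(1+e^{-x})$ and the Gumbel law $G(x)=\exp(-e^{-x})$ satisfy this assumption.

**Assumption 4.** *For each $z$, $\varphi$ is real-analytic in $(\theta,\varepsilon)$. For each $z$ and each compact $\Theta_0\subset\Theta$, there are a closed sector $\Sigma=\{c\in\mathbb C:|\arg(c-R)|\le\alpha\}$, with $R>0$ and $\pi/2<\alpha<\pi$, and a continuous function $\kappa$ on $\Sigma\times\Theta_0$ such that:*

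*(i) $\kappa$ is holomorphic in $c$ inside $\Sigma$, and $\kappa(c,\theta)/c\to1$ uniformly as $|c|\to\infty$;*

*(ii) for real $c\ge R$, $\kappa(c,\theta)$ is real, and $\varphi(z,\theta,\varepsilon)>c$ if and only if $\varepsilon>\kappa(c,\theta)$.*

The economic content is that very large shocks affect all individuals with the same scale. For moderate shocks, $\varphi$ need not be monotone in $\varepsilon$.

**Theorem 3.** *Under Assumptions 1, 3 and 4, $\mathcal N(T)=\mathcal N(T^\circ)$. The identified set is therefore the same whether or not $\varepsilon$ is observed.*

**Example 2 (Continued).** Assumption 4 holds with $\kappa$ as in (2.1). If $T^\circ\nu=0$, the image of $\nu$ under $\theta_1-\theta_2/c$ vanishes for every $c>0$. The Fourier transform of $\nu$ is then an entire function that vanishes on an open cone of $\mathbb R^2$, so $\nu=0$. With a logistic or Gumbel shock, the distribution of quantities alone thus identifies the joint distribution of $(\theta_1,\theta_2)$. With a normal shock it does not, by Theorem 1.

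## 4 Estimation

Not observing the shock can cost precision even when it leaves the identified set unchanged. We compute this cost in Example 2 with a standard logistic shock. Let $\Theta_0=[0,1]\times[1,2]$. For an integer $s\ge2$ and $L>1$, let $\mathcal F$ be the set of densities on $\Theta_0$ whose Sobolev norm $\|f\|_{H^s(\Theta_0)}$ is at most $L$.

**Theorem 4.** *In this model, given $n$ independent observations of $C$,*

$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\asymp(\log n)^{-s}.$$

*Given $n$ independent observations of $(C,\varepsilon)$, the same risk is $O((\log n)^{-2s})$.*

Both upper bounds are attained by minimizing over $\mathcal F$ the uniform distance between the empirical distribution function of the data and the one implied by the model. No density of the observables has to be estimated. Heuristically, the distribution of $C$ supplies about $\log n$ usable numbers. These must describe a function of two variables, which leaves about $\sqrt{\log n}$ frequencies in each direction.

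## 5 Conclusion

In piecewise algebraic models, unobserved shocks add at most $\tau(g)$ to the number of identifiable random parameters, and exactly that many in the best model when $l\ge m$. The additional dimensions rest on exact knowledge of $g$. As the Weibull family shows, an arbitrarily small change in $g$ can remove them. The choice between a normal and a logistic nuisance can therefore decide whether a model is identified.

We have not determined whether the bound is attained for every $g$ when $l<m$, or when the conclusion of Theorem 3 holds for shocks with a random scale.

## A Appendix: Proofs

Call a distribution *$S$-constrained* on an open subset of $\mathbb R^m$ if a nonzero element of $\mathcal D_S$ annihilates it there.

**Lemma A.1.**

*(a) Finitely many nonzero elements of $\mathcal D_S$ have a nonzero common left multiple.*

*(b) If $U$ is $S$-constrained on an open set, so is $\partial_jU$ for every $j\le m$.*

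*(c) Let $p\neq0$ be a polynomial. If $\{p\ne0\}$ is a finite union of open sets on each of which $g$ is $S$-constrained, then $g$ is not $S$-free.*

*Proof.* (a) This is the classical Ore property, and it suffices to treat two elements $P_1,P_2$. The operators of total degree at most $N$ in $(\varepsilon,\partial)$ form a space of dimension $\binom{N+k}{k}$, where $k=m+|S|$. The map $(A_1,A_2)\mapsto A_1P_1-A_2P_2$ sends pairs of such operators to operators of degree $N+O(1)$. It therefore has a nontrivial kernel for large $N$. Since $\mathcal D_S$ has no zero divisors, a nonzero element of the kernel gives $A_1P_1=A_2P_2\ne0$.

(b) Let $PU=0$ with $P\neq0$, and obtain $P_j\in\mathcal D_S$ by applying $\partial_j$ to the coefficients of $P$. Then $P\partial_jU=-P_jU$. If $P_j=0$ we are done. Otherwise choose $A_1P_j=A_2P\ne0$. Then $A_1P\partial_jU=0$.

(c) By (a), a single nonzero $P$ annihilates $g$ on $\{p\ne0\}$. So $Pg$ is a distribution of some finite order $k$, supported in $\{p=0\}$. It vanishes on test functions whose derivatives up to order $k$ vanish on its support (Hörmander, 1990, Theorem 2.3.3). Hence $p^{k+1}Pg=0$. ∎

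### A.1 Proof of Proposition 1

(i) Remove finitely many points from $\mathbb R$. On each remaining interval, the derivatives of each listed density span a finite-dimensional space over the rational functions. Lemma A.1(c) gives $\tau=0$, and part (a) extends this to mixtures.

(ii) Consider the standardized densities. On an interval, $g^{(k)}/g$ is a polynomial of exact degree $k$, with rational functions as coefficients, in one transcendental function. That function is $G(x)$, $e^{-x}$, $\log x$ or $x^a$ respectively, where $a$ is the Weibull shape. The $g^{(k)}$ are therefore linearly independent over the polynomials.

(iii) If $\tau(g_i)=0$ for some $i\in S$, then $g$ is not $S$-free. If $\tau(g_i)=1$ for all $i\in S$, the distributions $\varepsilon^\alpha\partial^\beta g$ with $\beta$ supported in $S$ are tensor products of linearly independent families. They are thus linearly independent.

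(iv) Write $g=h(R)$ with $R$ a nondegenerate quadratic polynomial. For $i\ne j$, the flow of $(\partial_jR)\partial_i-(\partial_iR)\partial_j$ preserves $R$, so this operator annihilates $g$. In the normal case $g\propto e^{-R}$, and $\partial_i+\partial_iR$ annihilates $g$. ∎

### A.2 Proof of Theorem 1

Write $\tau=\tau(g)$ and $x=(t,z,\varepsilon)\in\mathbb R^{q+l+m}$.

*Step 1: derivatives of $g$.* For each $S$ with $|S|=\tau+1$, choose a nonzero $P_S\in\mathcal D_S$ with $P_Sg=0$. Let $B$ bound the orders of these operators, and give $\beta\in\mathbb N^m$ the weight $w(\beta)=\sum_i(B+1)^{i-1}\beta_i$. The derivatives occurring in $P_S$ have distinct weights. Let $\partial^{\beta_S}$ be the heaviest. After multiplying each $P_S$ by a polynomial, we may assume that the coefficient of $\partial^{\beta_S}$ is the same polynomial $\ell\ne0$ for every $S$. Let $D$ bound the degrees of all the coefficients. If $\tau=m$ there are no such sets, and we take $\ell=1$ and $B=D=0$.

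Call $\beta$ *reduced* if there is no $S$ with $\beta\ge\beta_S$ componentwise. A reduced $\beta$ has at most $\tau$ coordinates that are $B$ or larger. Hence there are $O(N^\tau)$ reduced indices of weight at most $N$. We claim that

$$\ell^{\,w(\beta)}\partial^\beta g=\sum_{\gamma\text{ reduced},\ w(\gamma)\le w(\beta)}b_{\beta\gamma}(\varepsilon)\,\partial^\gamma g,\qquad \deg b_{\beta\gamma}\le Dw(\beta), \tag{A.1}$$

for polynomials $b_{\beta\gamma}$. This is trivial for reduced $\beta$. If $\beta\ge\beta_S$, the identity $\partial^{\beta-\beta_S}P_Sg=0$ expresses $\ell\,\partial^\beta g$ through derivatives of smaller weight, with coefficients of degree at most $D$. Multiplying by $\ell^{w(\beta)-1}$ proves (A.1) by induction on the weight.

*Step 2: derivatives of $e^{it'\varphi}$.* The ring $\mathcal O[x]$ is an integral domain, and its nonzero elements vanish only on closed null sets. Let $\mathbb F$ be its fraction field. Consider the ring of functions that are smooth off the zero set of some nonzero element of $\mathcal O[x]$, identifying functions that agree off such a set. This ring contains $\mathbb F$ and each $\varphi_k$, and it has no nonzero nilpotent elements.

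The minimal polynomial $p$ of $\varphi_k$ over $\mathbb F$ is therefore squarefree, so $p'(\varphi_k)$ is invertible in $\mathbb F[\varphi_k]$. Differentiating $p(\varphi_k)=0$ shows that the partial derivatives of $\varphi_k$ lie in $\mathbb F[\varphi_k]$. It follows that $\mathbb F[\varphi_1,\dots,\varphi_q]\,e^{it'\varphi}$ is finite-dimensional over $\mathbb F$ and closed under differentiation.

Take a basis $V_1=e^{it'\varphi},V_2,\dots,V_r$. Clearing denominators gives a nonzero multiple $Q\in\mathcal O[x]$ of $\ell Q_0$ with the following property. On $\{Q\neq0\}$ the $V_i$ are smooth, and $Q$ times any first derivative of $V_i$ is an $\mathcal O[x]$-linear combination of $V_1,\dots,V_r$. Replacing $Q$ by $Q\bar Q$, we may assume $Q\ge0$.

*Step 3: counting.* Put $\omega=Qe^{-|\varepsilon|^2}$, let $\sigma$ be a complex parameter, and let $J=1+(B+1)^{m}$. By Leibniz's rule, Step 2 and (A.1), for $|\alpha|+|\beta|\le N$ we have

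$$\partial_\theta^\alpha\partial_\varepsilon^\beta(\omega^\sigma V_1g)=\omega^\sigma Q^{-JN}\sum_{i\le r}\ \sum_{\gamma\text{ reduced},\ w(\gamma)\le JN}B^{\alpha\beta}_{i\gamma}\,V_i\,\partial^\gamma g$$

as distributions on $\{Q>0\}$. Each $B^{\alpha\beta}_{i\gamma}$ is a polynomial in $x$ of degree $O(N)$, with coefficients in $\mathcal O[\sigma]$.

Each right side is thus described by $O(N^{q+l+m+\tau})$ elements of the integral domain $\mathcal O[\sigma]$. There are $\binom{N+d+m}{d+m}$ left sides, and $d>q+l+\tau$. For large $N$ they satisfy a nontrivial linear relation over $\mathcal O[\sigma]$. That is, there is a nonzero operator of order at most $N$,

$$\Lambda=\sum_\beta P_\beta(\sigma,\theta,\partial_\theta)\,\partial_\varepsilon^\beta,\qquad\text{with}\quad \Lambda(\omega^\sigma V_1g)=0\ \text{ on }\{Q>0\}.$$

*Step 4: crossing the singular set.* Let $\sigma>N$ be real, and let $\psi$ be a test function on $\mathbb R^{q+l+m}\times\Theta$. Let $\zeta$ be smooth, zero near $0$, and equal to one on $[1,\infty)$. Step 3 can be tested against $\psi\,\zeta(Q/\delta)$.

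Write $\Lambda^\top$ for the formal transpose. The function $\Lambda^\top[\psi(1-\zeta(Q/\delta))]$ is $O(\delta^{-N})$, and $\omega^\sigma\le\delta^\sigma$ on its support. Since $|V_1|=1$ and $g$ is integrable, letting $\delta\to0$ gives

$$\int\omega^\sigma V_1g\,\Lambda^\top\psi\;dx\,d\theta=0. \tag{A.2}$$

*Step 5: removing $\varepsilon$ and $\sigma$.* Choose $\beta_0$ of minimal length with $P_{\beta_0}\ne0$. Take $\psi=\chi(t,z)u(\theta)\varepsilon^{\beta_0}$, where $\chi$ and $u$ are test functions. Equation (A.2) extends to this $\psi$ by truncation in $\varepsilon$, because of the Gaussian factor in $\omega$. For every other $\beta$ with $P_\beta\ne0$ we have $\partial^\beta\varepsilon^{\beta_0}=0$. Therefore

$$\int\omega^\sigma V_1g\,\chi\,P_{\beta_0}(\sigma)^\top u\;dx\,d\theta=0\qquad(\sigma>N).$$

On the domain of integration $\omega$ is bounded. The left side is thus holomorphic for $\operatorname{Re}\sigma>0$, and it vanishes there.

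Write $P_{\beta_0}(\sigma)=\sigma^k(P+\sigma P'(\sigma))$, where $P\ne0$ does not involve $\sigma$ and $P'$ is polynomial in $\sigma$. Divide by $\sigma^k$ and let $\sigma\downarrow0$. By dominated convergence, and because $\chi$ is arbitrary,

$$\iint e^{it'\varphi(z,\theta,\varepsilon)}g(\varepsilon)\,(P^\top u)(\theta)\,d\varepsilon\,d\theta=0$$

for almost all $(t,z)$. By continuity in $t$, for almost every $z$ this holds for all $t$. Hence $T(P^\top u)=0$. Since $T$ is real, we may take $\mathcal L$ to be the real or the imaginary part of $P^\top$, whichever is nonzero. ∎

### A.3 Proof of Corollary 1

Elements of $\mathcal N(T)$ have total mass zero. So for $u\in C_c^\infty(B)$ and small $a$, the function $f+a\mathcal Lu$ is a density observationally equivalent to $f$.

Let $k$ be the order of $\mathcal L$. For almost every $\theta^*$, its principal part $p(\partial)$ at $\theta^*$ is nonzero. Choose a test function $v$ with $p(\partial)v(0)\ne0$, and set $u_\delta(\theta)=(\partial_1\cdots\partial_dv)((\theta-\theta^*)/\delta)$. Then

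$$\int_{\theta\le\theta^*}\mathcal Lu_\delta\,d\theta=\delta^{d-k}\{p(\partial)v(0)+o(1)\},$$

which is nonzero for small $\delta$. ∎

### A.4 Proof of Theorem 2 and Proposition 2

Let $H$ and $G$ be the distribution functions of $\xi$ and $\varepsilon$. We first show that $H$ is not $S$-constrained on $(-1,1)^m$. Suppose it were. On each open orthant, $\varepsilon\mapsto\xi$ acts coordinatewise, and it is rational with a rational inverse. Changing variables and clearing denominators shows that $G$ is $S$-constrained on each orthant. By Lemma A.1(b), so is $g=\partial_1\cdots\partial_mG$. By Lemma A.1(c), this contradicts the choice of $S$.

Let $I_i$ denote integration in the $i$th coordinate, starting from $-1$. For $\beta$ supported in $S$,

$$\mathbb E\Big[1\{\xi_i\le z_i\text{ for all }i\le m\}\prod_{i\in S}(z_i-\xi_i)^{\beta_i}\Big]=\beta!\,I^\beta H(z_1,\dots,z_m).$$

Take $\nu\in\mathcal N(T)$, an integer $n\ge0$ and a multi-index $\gamma$. Integrating $c_1^n(c_2,\dots,c_q)^\gamma$ against $T\nu$, and using continuity in $z$, gives

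$$p_0+\sum_{0<|\beta|\le n}p_\beta\,I^\beta H=0\quad\text{on }(-1,1)^l, \tag{A.3}$$

where

$$p_\beta(z)=\frac{n!}{(n-|\beta|)!}\int(a_0+a'z)^{n-|\beta|}\,b^\beta\eta^\gamma\,d\nu .$$

Suppose $p_\beta\ne0$ for some $\beta\ne0$. Fix $z_{m+1},\dots,z_l$ in $(-1,1)$ so that it remains a nonzero polynomial. Put $U=\prod_{i\in S}I_i^nH$. The functions $I^\beta H$ are derivatives of $U$ with distinct multi-indices supported in $S$. Hence (A.3) reads $PU=-p_0$ with $0\ne P\in\mathcal D_S$.

Applying a high power of $\partial_i$, for some $i\in S$, removes $p_0$. So $U$ is $S$-constrained on the cube, and by Lemma A.1(b) so is $H$. This is a contradiction.

Thus $p_\beta=0$ for all $\beta\neq0$, and (A.3) gives $p_0=0$ as well. As $n$ and $\gamma$ vary, the coefficients of these polynomials are positive multiples of all the moments of $\nu$. Since $\nu$ has compact support, $\nu=0$. Together with Theorem 1, this proves Theorem 2.

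In Proposition 2, necessity follows from Theorem 1. For sufficiency, note that $\mathbb E(z-\varepsilon)_+^k=k!\,I^kG(z)$ for $k\ge1$, where $I$ now integrates from $-\infty$. So (A.3) holds on $\mathbb R$ with $G$ in place of $H$. If $g$ is not holonomic, Lemma A.1(b) shows that $G$ is not $\{1\}$-constrained on $\mathbb R$, and the same argument applies. ∎

### A.5 Proof of Theorem 3

Integrating over $\varepsilon$ shows that $\mathcal N(T^\circ)\subset\mathcal N(T)$. For the converse, fix $z$ with $(T\nu)(\cdot\,;z)=0$, and let $\Theta_0$ be the support of $\nu$. For large real $c$,

$$0=\int\{1-G(\kappa(c,\theta))\}\,d\nu=\sum_ja_je^{-\lambda_jc}F_j(c),\qquad F_j(c)=\int e^{-\lambda_j(\kappa(c,\theta)-c)}\,d\nu. \tag{A.4}$$

Each $F_j$ is continuous on $\Sigma$, holomorphic inside, and bounded by $e^{o(|c|)}$.

We show by induction that $F_j\equiv0$. Suppose this holds for all smaller indices. The terms of (A.4) beyond the $j$th sum to $O(e^{-\lambda_{j+1}c+o(c)})$. Hence $F_j(c)=O(e^{-bc})$ on the real axis for some $b>0$.

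For any $\delta>0$, apply the Phragmén–Lindelöf principle on each half of $\Sigma$, which has opening $\alpha<\pi$. It gives

$$\log|F_j(R+\rho e^{i\phi})|\le O(1)+\rho\,\frac{\delta\sin|\phi|-b\sin(\alpha-|\phi|)}{\sin\alpha},\qquad|\phi|\le\alpha .$$

Because $\alpha>\pi/2$, a small $\delta$ makes $F_j$ decay exponentially throughout the half-plane $\operatorname{Re}c\ge R$. A bounded holomorphic function $F\not\equiv0$ on that half-plane satisfies $\int\log|F(R+iy)|\,(1+y^2)^{-1}dy>-\infty$. Therefore $F_j\equiv0$.

It follows that, for some $c_0\ge R$, all $c\ge c_0$ and all $x\ge0$,

$$\int\{1-G(\kappa(c,\theta)+x)\}\,d\nu=\sum_ja_je^{-\lambda_j(c+x)}F_j(c)=0.$$

The left side is real-analytic in $x$, so it vanishes for all $x\in\mathbb R$. Let $\mu_c$ be the image of $\nu$ under $\kappa(c,\cdot)$. Differentiating in $x$ gives $\int g(y+x)\,d\mu_c(y)=0$ for all $x$. The Fourier transform of $g$ is nonzero near the origin, and that of $\mu_c$ is entire. Hence $\mu_c=0$.

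By Assumption 4(ii), $\nu\{\varphi(z,\theta,\varepsilon)>c\}=0$ for every $\varepsilon$ and every $c\ge c_0$. If $\varepsilon>\max_{\Theta_0}\kappa(c_0,\cdot)$, then $\varphi>c_0$ on all of $\Theta_0$, and so $(T^\circ\nu)(\cdot\,;z,\varepsilon)=0$. The moments $\int\varphi(z,\theta,\varepsilon)^kd\nu$ are real-analytic in $\varepsilon$, so they vanish for every $\varepsilon$. They determine the compactly supported measure $(T^\circ\nu)(\cdot\,;z,\varepsilon)$, which is therefore zero. ∎

### A.6 Proof of Theorem 4

The letter $A$ denotes positive constants that depend only on $s$ and $L$, and $n$ is large.

*An approximation bound.* We use two standard facts about polynomials of degree $O(K)$ on a fixed rectangle or interval. They approximate a function $h$ in $L^2$ to within $AK^{-s}\|h\|_{H^s}$ (Canuto and Quarteroni, 1982). Also, by expansion in Legendre polynomials, the sum of the absolute values of their coefficients is at most $A^K$ times their $L^2$ norm.

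Let $\{\phi_i\}$ be either of the families

$$\{\theta_1^j\theta_2^k:0\le j,k\le K\},\qquad\{e^{-j\theta_1}\theta_2^k:1\le j\le K,\ 0\le k\le K\}.$$

For the second family, apply the two facts to $e^{\theta_1}h$ in the coordinates $(e^{-\theta_1},\theta_2)$. If $\Pi$ is the orthogonal projection on the span of the $\phi_i$, then $\|\Pi h\|_2^2=\langle h,\Pi h\rangle$. Consequently,

$$\|h\|_2\le AK^{-s}\|h\|_{H^s}+A^K\max_i\Big|\int\phi_ih\Big|. \tag{A.5}$$

Let $\hat f\in\mathcal F$ minimize, to within $n^{-1/2}$, the uniform distance between the implied and empirical distribution functions. The expected uniform error of an empirical distribution function in one or two dimensions is $O(n^{-1/2})$. So, outside an event of probability $O(n^{-1/4})$, the distribution functions implied by $\hat f$ and $f$ differ by at most $\delta=3n^{-1/4}$. The loss is bounded, so that event is negligible. Put $h=\hat f-f$.

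*Upper bound with $\varepsilon$ observed.* For $c\in[1,2]$, the image $\mu_c$ of $h$ under $\kappa(c,\cdot)$ has mass zero and support in $[-1,3]$. The difference of the joint distribution functions is $\Delta(c,x)=\int_{-\infty}^x\mu_c([y,\infty))g(y)\,dy$. For $j\ge1$,

$$\int(\theta_1-\theta_2/c)^jh\,d\theta=\int_{-1}^3\frac{j(y-c)^{j-1}}{g(y)}\,\partial_y\Delta(c,y)\,dy .$$

Integration by parts bounds this by $A^j\delta$. The left side is a polynomial of degree $j$ in $1/c\in[1/2,1]$, so its coefficients obey a bound of the same form. Thus $|\int\theta^\alpha h|\le A^{|\alpha|}\delta$. Taking $K$ to be a small multiple of $\log n$ in (A.5) gives $\|h\|_2\le A(\log n)^{-s}$.

*Upper bound with $\varepsilon$ unobserved.* We recover a function of two variables from its values on an exponential curve. Coman and Poletsky (2003) study a related problem for polynomials. For $|w|\le e^{-3}$ and $|u|\le1$, define

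$$\Phi(w,u)=\int\frac{we^{-\theta_1+\theta_2u}}{1+we^{-\theta_1+\theta_2u}}\,h(\theta)\,d\theta=\sum_{j\ge1,\,k\ge0}(-1)^{j-1}\frac{j^k}{k!}\,m_{jk}\,w^ju^k,$$

where $m_{jk}=\int e^{-j\theta_1}\theta_2^k\,h\,d\theta$. Then $|\Phi|\le2$. The function $\Phi(e^{-c},1/c)$ is holomorphic for $\operatorname{Re}c>3$. For real $c\ge3$ it is the difference of the two survival functions, so it is bounded there by $\delta$.

Let $N=\lfloor\{\log(1/\delta)/8\pi\}^{1/2}\rfloor$. In the quadrant $\{3+x+iy:x,y>0\}$, the real half-axis has harmonic measure $(2/\pi)\arctan(x/y)$. For $x=\log N$ and $y\le4\pi N$, this is at least $(\log N)/(8\pi N)$. The two-constants theorem gives $|\Phi(e^{-c},1/c)|\le2N^{-N}$ at these points.

Fix $w=\exp(-3-\log N-iy_0)$ with $0\le y_0<2\pi$. The $N$ points

$$c_p=3+\log N+i(y_0+2\pi p),\qquad N\le p<2N,$$

all satisfy $e^{-c_p}=w$. So $|\Phi(w,u_p)|\le2N^{-N}$ at the nodes $u_p=1/c_p$. These nodes satisfy $|u_p|\le1/N$ and $|u_p-u_{p'}|\ge|p-p'|/(AN^2)$.

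Interpolate $\Phi(w,\cdot)$ at the nodes. On $|u|\le1/N$, the absolute values of the Lagrange basis polynomials sum to at most $(AN)^{N-1}/(N-1)!\le A^N$. Hermite's formula on the unit circle bounds the interpolation error by $4(4/N)^N$. Hence $|\Phi|\le(A/N)^N$ for $|w|=e^{-3}/N$ and $|u|\le1/N$.

Put $K=\lfloor N/4\rfloor$. For $j,k\le K$, Cauchy's estimate gives

$$|m_{jk}|\le k!\,(e^3N)^jN^k(A/N)^N\le(AN^{-1/4})^N.$$

By (A.5), $\|h\|_2\le AK^{-s}\le A(\log n)^{-s/2}$.

*Lower bound.* Let $K=\lceil\sqrt{3\log n}\,\rceil$. We construct a polynomial perturbation of degree $O(K)$ that changes the law of $C$ by $O(K2^{-K^2})$ in total variation.

Step 1. Consider the $4K+1$ functions of $(c,\theta)$

$$(\kappa-i\pi k)^{-1}\quad(k\text{ odd},\ |k|<2K),\qquad e^{j\kappa}\quad(|j|\le K). \tag{A.6}$$

There are at least $N^4/4$ operators $\theta^\alpha\partial_\theta^\beta$ with $|\alpha|,|\beta|\le N$. Apply one of them to a function in (A.6), and multiply by $c^{2N}(\kappa-i\pi k)^{N+1}$ or $c^Ne^{-j\kappa}$ respectively. The result is a polynomial in $(c,\theta)$ of degree at most $4N$. Annihilating all of (A.6) therefore imposes at most $(4K+1)(4N+1)^3$ linear conditions. If $N=A_1K$ for a large fixed integer $A_1$, some nonzero combination $P$ of these operators satisfies them.

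Step 2. Let $b(\theta)=\theta_1(1-\theta_1)(\theta_2-1)(2-\theta_2)$. Let $\mathcal H$ be the space of functions $h=P^\top(b^{N+K}v)$ on $\Theta_0$, where $v$ is a complex polynomial of degree at most $A_2K$. Each such $h$ is a polynomial of degree $O(K)$ divisible by $b^K$. By integration by parts, it integrates to zero against every function in (A.6), for every $c>0$. In particular $\int h=0$.

The kernel of $P^\top$ on polynomials of degree at most $D$ has dimension at most $N(D+1)$. Indeed, take a line that is noncharacteristic at some point. A polynomial solution is determined by at most $N$ Cauchy data on that line, each a polynomial of degree at most $D$. With $D=4(N+K)+A_2K$ we get

$$\dim\mathcal H\ge(A_2K)^2/2-N(D+1)>2K^2+1$$

for a large fixed integer $A_2$.

Step 3. For $h\in\mathcal H$, let $F(c)=\int G(\kappa(c,\theta))h(\theta)\,d\theta$. This is the distribution function of $Th$. For $c>0$ we may replace $G$ in this integral by

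$$G_K(x)=G(x)-\sum_{k\text{ odd},\,|k|<2K}(x-i\pi k)^{-1}.$$

The logistic function has simple poles with residue one at the odd multiples of $i\pi$. So $G_K$ is holomorphic on $|x|\le2\pi K$. The boundary circle is at distance at least $\pi$ from every pole, and hence $|G_K|\le AK$ on the disc.

On the annulus $1/(2K)\le|c|\le2K$ we have $|\kappa|\le4K+2<2\pi K$. Thus $F$ extends to this annulus as a Laurent series $\sum_pF_pc^p$, with $|F_p|\le AK\|h\|_1(2K)^{-|p|}$. By Step 2, we can choose $h\ne0$ in $\mathcal H$ with $F_p=0$ for $|p|\le K^2$. The variation of $F$ on $[1/K,K]$ is then at most

$$\sum_{|p|>K^2}|F_p|K^{|p|}\le AK2^{-K^2}\|h\|_1.$$

For $c\ge K$ we have $\kappa\ge K-2$. The function $G(x)$ differs from $\sum_{j=0}^K(-1)^je^{-jx}$ by plus or minus the decreasing function $e^{-Kx}/(1+e^x)$. The sum contributes nothing to $F$, and $\kappa$ increases in $c$. So the variation of $F$ on $[K,\infty)$ is at most $e^{-K(K-2)}\|h\|_1$. The same bound holds on $(0,1/K]$, where $\kappa\le2-K$, because $G(x)=1-G(-x)$. Altogether,

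$$\|Th\|_{TV}\le AK2^{-K^2}\|h\|_1 .$$

Replace $h$ by its real or imaginary part, whichever has the larger $L^1$ norm. This bound persists, and so do $\int h=0$, the degree bound and divisibility by $b^K$.

Step 4. We show that $\|h\|_{H^s}\le AK^s\|h\|_2$. Let $p$ be a real polynomial on $[-1,1]$ of degree at most $D$ that is divisible by $(1-x^2)^k$, with $k\ge2$. It is a combination of the associated Legendre functions $P_j^{2k}$ with $j\le D$. Their differential equation and orthogonality give

$$\int(1-x^2)p'^2+4k^2\int\frac{p^2}{1-x^2}\le D(D+1)\|p\|_2^2.$$

The same inequality holds for $p'$ with $k-1$ in place of $k$. Since $\|p'\|_2^4\le\int(1-x^2)p'^2\cdot\int p'^2/(1-x^2)$, we obtain

$$\|p'\|_2\le\frac{D(D+1)}{2(k-1)}\,\|p\|_2 .$$

Applying this repeatedly in each coordinate, with $D=O(K)$ and $k\ge K-s$, proves the claim.

Step 5. Scale $h$ so that $\|h\|_{H^s}$ equals a small fixed constant. Since $s\ge2$ and $L>1$, the Sobolev embedding shows that $f_0=1$ and $f_1=1+h$ both lie in $\mathcal F$. By Step 3, the laws of the two samples are at total variation distance at most $AnK2^{-K^2}\to0$. By Step 4, $\|f_1-f_0\|_2^2\ge K^{-2s}/A$. Le Cam's two-point bound now gives a minimax risk of at least $(\log n)^{-s}/A$. ∎
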